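\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}^*}
\newcommand{\fn}[1]{\|#1\|_{\rm f}}
\newcommand{\Ui}{\widetilde U}
\newcommand{\Hi}{\widetilde H}
\newcommand{\Si}{\widetilde S}
\newcommand{\Bi}{\widetilde B}
\newcommand{\Fwc}{F_{\rm wc}}
\newcommand{\Favg}{F_{\rm avg}}
\newcommand{\Fnuc}{F_{\rm nuc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits on Computable Fidelity Bounds for Robust Quantum Gate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kosut, Lidar and Rabitz bounded the fidelity of a controlled gate coupled to a finite, norm-bounded, but otherwise unknown bath. They used one bound for both the worst-case and the average fidelity, and asked for a tighter Frobenius-norm bound on the latter. We study how far such bounds can be improved when they may depend on the whole control pulse but must hold for baths of every finite dimension. For the worst-case fidelity, the optimal bound is computable by semidefinite programming. For the average fidelity, when the bath may have self-dynamics, we give a filter-function bound that is tight for all pulses, up to a factor depending only on the model, the norm bounds and the gate time.

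Our main result is an impossibility theorem. Take their example of one qubit with a Hadamard target and a $\sigma_z$ coupling to a dynamical bath, and allow piecewise-constant pulses with no limit on the amplitude or the number of segments. If the final bath unitary is left free, as in their design goal, then \emph{no computable bound on the Frobenius-norm infidelity is tight within any constant factor}. This holds for every fixed choice of positive rational gate time and norm bounds, and it extends to the usual average gate infidelity with a bath at nonzero temperature. When the gate time is also unrestricted, it is undecidable whether the guaranteed fidelity is above $0.99$ or below $0.01$. The same conclusions hold for their average fidelity when a static bath couples along two axes. The proof compiles the nonlocal games of the ${\rm MIP}^*={\rm RE}$ theorem into control pulses.
\end{abstract}

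\maketitle

\section{Introduction}
\label{sec:intro}

The overhead of fault-tolerant quantum computation depends strongly on the physical gate error, and part of that error comes from an environment whose Hamiltonian, and even whose size, is unknown. A useful guarantee must therefore cover a whole set of environments. Any slack in the guarantee is paid for in hardware.

Kosut, Lidar and Rabitz (KLR) gave such a guarantee~\cite{KLR}. They bound the fidelity from below by a function of one time-bandwidth parameter, for baths of any finite dimension. For an optimized single-qubit pulse, and sampled baths of up to six qubits, they find the bound tight within an order of magnitude. They propose a systematic study of tightness, and they leave one problem explicitly open. Their Frobenius-norm estimate of the average fidelity comes out weaker than their estimate of the worst-case fidelity, so they use the latter for both and ask for the former to be tightened \cite[Appendix~B]{KLR}.

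This leads to the question studied here: \emph{given the pulse and the norm bounds on the bath, how tight can a fidelity bound be?} We allow the bound to be any computable function of the pulse. This includes refinements of the KLR estimate, higher-order expansions, and rigorous numerical procedures of any cost. We call a bound \emph{tight} if, at a fixed gate time, it overestimates the largest possible infidelity by at most a constant factor for all pulses.

The answer differs for the three fidelities of Ref.~\cite{KLR}. The worst-case fidelity $\Fwc$ and the average fidelity $\Favg$ compare the joint evolution with the target gate times the free evolution of the bath. The third, $\Fnuc$, is the Frobenius-norm fidelity in which the final bath unitary is arbitrary. Table~\ref{tab} settles the existence of a tight computable bound in every case, for qubits with Pauli couplings.

\begin{table}[h]
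\begin{tabular}{|c||c|c|c|}
\hline
 & static bath, one coupling & static bath, two or more couplings & dynamical bath\\
\hline\hline
$\Fwc$ & exact & exact & exact\\
$\Favg$ & exact & \textbf{none} & tight\\
$\Fnuc$ & exact & \textbf{none} & \textbf{none}\\
\hline
\end{tabular}
\caption{Computable bounds in the Pauli models of Sec.~\ref{sec:model}, for pulses with unrestricted amplitude and number of segments. ``Exact'': the optimal bound is computable. ``Tight'': a computable bound is within a constant factor of optimal. ``None'': no computable bound is. The single-qubit example of Ref.~\cite{KLR} is in the last column.}
\label{tab}
\end{table}

The entries marked ``none'' are our main result (Theorem~\ref{thm:main}). Two features deserve emphasis. First, they require only one system qubit, and they persist at arbitrarily weak coupling and short gate time. Second, averaging over input states makes the problem harder: the optimal worst-case bound is computable in the same models.

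The result also has limits. The pulses in the proof are very fast and have very many segments. Like the KLR theorem, ours places no constraint on either quantity. It does not preclude tight bounds for a restricted family of pulses or for a bath of known dimension.

Sections~\ref{sec:model} and \ref{sec:fid} define the model and the fidelities. Section~\ref{sec:main} states the results, Sec.~\ref{sec:interp} interprets them, Sec.~\ref{sec:ex} applies them to the KLR example, and Sec.~\ref{sec:concl} concludes. The proofs, and an extension to independent baths, are in the Appendices.

We end this introduction with earlier work. Rigorous one-sided error bounds appear in Refs.~\cite{LZK,Burgarth} and, since KLR, in Refs.~\cite{Berberich,ONeil}. Filter functions describe the infidelity order by order in the coupling~\cite{Green,PazSilva,Hao}. Theorem~\ref{thm:avg} differs in being two-sided, nonperturbative and uniform over pulses. Theorem~\ref{thm:wc} applies known methods of noncommutative polynomial optimization~\cite{PNA,HKM,FNT}, and we claim only the application. In classical robust control, computing the structured singular value is NP-hard~\cite{Braatz}. Undecidability is known for the existence of a suitable quantum control sequence~\cite{Wolf,Bondar} and for long-time storage in noisy circuits~\cite{Douglas}. In our problem the control is given and its duration is finite.

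Our source of undecidability is ${\rm MIP}^*={\rm RE}$~\cite{JNVWY}, which is already known to make suprema of normalized traces uncomputable~\cite{GH}. The new step is to realize such a trace as a gate infidelity, to small \emph{relative} error, uniformly over an unknown bath whose own evolution cannot be reversed. The construction draws on decoupling~\cite{VKL} and its concatenation~\cite{KL}. It is related to control through a quantum interface~\cite{LLS}, and to the synthesis of polynomials of unknown commuting parameters~\cite{LiKhaneja,Kannan}.

\section{Uncertainty Modeling}
\label{sec:model}

\subsection{System and bath}

We use the model of Ref.~\cite{KLR} without coherent errors:
\begin{equation}
H(t)=H_S(t)\otimes I+I\otimes H_B+\sum_{\alpha=1}^m S_\alpha\otimes B_\alpha,
\qquad H_S(t)=H_{S0}+\sum_j v_j(t)H_{Sj}.
\end{equation}
The system has dimension $d_S$. Its operators are known Hermitian matrices with algebraic entries, $m\ge1$, and $\|S_\alpha\|=1$, where $\|\cdot\|$ is the operator norm. A bath is \emph{admissible} if $H_B,B_1,\dots,B_m$ are constant Hermitian matrices of any finite dimension $d_B$ with
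\begin{equation}
\|B_\alpha\|\le\Omega,\qquad \|H_B\|\le\Lambda .
\end{equation}
The bounds $\Omega>0$ and $\Lambda\ge0$ are fixed rational numbers. We speak of a \emph{static} bath if $\Lambda=0$ and of a \emph{dynamical} bath if $\Lambda>0$.

\subsection{Pulses}

Let $U_S(t)$ be the propagator of $H_S(t)$, and let $W_S$ be the target gate. A \emph{pulse} $v$ is a finite list of constant segments, with rational durations and amplitudes in $\pi\mathbb Q$, such that $U_S(T)$ equals $W_S$ up to a phase at the final time $T$. Thus the nominal fidelity is exactly one, as KLR assume. The amplitudes and the number of segments are not limited.

A \emph{Pauli model} is a system of one or more qubits with the following properties. There is no drift, $H_{S0}=0$. The controls are $\sigma_x,\sigma_y$ on each qubit and $\sigma_z\otimes\sigma_z$ on each pair. The $S_\alpha$ are distinct nonidentity Pauli strings, and $W_S$ is a Clifford gate. The KLR example is the Pauli model with one qubit, $m=1$, $S_1=\sigma_z$ and the Hadamard target.

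\section{Fidelity}
\label{sec:fid}

\subsection{Fidelities in the interaction picture}

Let $\Ui$ be the final-time propagator of
\begin{equation}
\Hi(t)=\sum_\alpha\Si_\alpha(t)\otimes\Bi_\alpha(t),\qquad
\Si_\alpha=U_S^\dagger S_\alpha U_S,\qquad
\Bi_\alpha=e^{iH_Bt}B_\alpha e^{-iH_Bt}.
\end{equation}
We write $\tr$ for the trace divided by the dimension, and $\fn{A}=(\tr A^\dagger A)^{1/2}$ for the normalized Frobenius norm. The three fidelities of Ref.~\cite{KLR} are
\begin{equation}
\Fwc=\min_\psi|\bra\psi\Ui\ket\psi|,\qquad
\Favg=\int|\bra\psi\Ui\ket\psi|\,d\psi,\qquad
\Fnuc=1-\tfrac12\min_V\fn{\Ui-I\otimes V}^2 .
\end{equation}
Here $\psi$ is a pure system-bath state, $d\psi$ is the Haar measure, and $V$ is a bath unitary. Expanding the square gives
\begin{equation}
\label{eq:nuc}
\Fnuc=\max_V{\rm Re}\tr[(I\otimes V)^\dagger\Ui]=\tr|\Gamma|,\qquad \Gamma=\Tr_S\Ui/d_S .
\end{equation}

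\subsection{Bounds and tightness}

For each fidelity $F$, the \emph{guaranteed fidelity} $F^*(v)$ is the infimum of $F$ over all admissible baths. It is the best possible bound for the pulse $v$.

A \emph{computable bound} is a real function $\Phi(v)\le F^*(v)$ that an algorithm can evaluate to any requested precision. It is \emph{tight at gate time $T$} if there is a finite $\kappa$ such that
\begin{equation}
1-\Phi(v)\le\kappa\,[1-F^*(v)]\qquad\text{for all pulses $v$ of duration $T$.}
\end{equation}
Both the algorithm and $\kappa$ may depend on the model and on $\Omega,\Lambda,T$.

\section{Limits on Performance Bounds}
\label{sec:main}

\subsection{Attainable bounds}

The first two theorems hold for every model of Sec.~\ref{sec:model}, Pauli or not.

\begin{thm}[Optimal worst-case bound]
\label{thm:wc}
For a pulse of duration $T$ and an integer $n\ge0$, set
\[
\zeta=T(m\Omega+2\Lambda),\qquad e_n=\frac{\zeta^{2n+2}}{(2n+2)!},\qquad d_n=d_S\sum_{k=0}^n(m+1)^k .
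\]
Then $\Fwc^*$ is within $e_n$ of the value of a semidefinite program with $d_n\times d_n$ moment matrices, and some admissible bath with $d_B\le d_n$ has $\Fwc\le\Fwc^*+2e_n$. In particular, $\Fwc^*$ is computable.
\end{thm}

For the average fidelity, let $\Sigma_\alpha(t)=\int_0^t\Si_\alpha(s)\,ds$ and define
\begin{equation}
\begin{gathered}
J_1=\max_{\alpha,\ |\omega|\le2\Lambda}\Big\|\int_0^Te^{i\omega t}\Si_\alpha\,dt\Big\|,\qquad
J_2=\max_{\alpha,\beta,\ |\omega|\le2\Lambda}\Big\|\int_0^Te^{i\omega t}\Si_\alpha\Sigma_\beta\,dt\Big\|,\\
J_3=\max_\alpha\int_0^T\|\Sigma_\alpha\|^2dt,\qquad
J(v)=\Omega J_1+\Omega^2J_2+\Omega^2\Lambda J_3 .
\end{gathered}
\end{equation}
These quantities involve only the nominal system evolution.

\begin{thm}[Tight average-fidelity bound]
\label{thm:avg}
Let $\Lambda>0$. There are rational constants $c_1,c_2>0$, depending only on $d_S$, $m$, $T\Omega$ and $T\Lambda$, such that every pulse of duration $T$ satisfies
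\[
c_1J(v)^2\le1-\Favg^*(v)\le c_2J(v)^2 .
\]
Hence $1-c_2J^2$ is a tight computable bound for $\Favg$ at gate time $T$.
\end{thm}

We have not tried to make the ratio $c_2/c_1$ small.

\subsection{Unattainable bounds}

\begin{thm}[Undecidability of the guaranteed fidelity]
\label{thm:main}
Fix a Pauli model and a fidelity $F$, in one of two cases:
\begin{enumerate}
\item[(i)] $F=\Fnuc$, and $\Lambda>0$ or $m\ge2$;
\item[(ii)] $F=\Favg$, $\Lambda=0$ and $m\ge2$.
\end{enumerate}
Given a Turing machine $\mathcal M$ and rational numbers $T>0$ and $0<\eps<1/2$, one can compute the following.
\begin{enumerate}
\item[(a)] A pulse $v$ of duration $T$ and a rational $\gamma>0$ such that
\[
1-F^*(v)\ge\gamma\ \text{ if $\mathcal M$ halts},\qquad
1-F^*(v)\le\eps\gamma\ \text{ otherwise}.
\]
If $\Lambda=0$, then also $1-\Fwc^*(v)\le(1+\eps)\gamma$.
\item[(b)] A pulse $v'$, whose duration is a multiple of $T$, such that
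\[
F^*(v')\le\eps\ \text{ if $\mathcal M$ halts},\qquad
F^*(v')\ge1-\eps\ \text{ otherwise}.
\]
\end{enumerate}
\end{thm}

\begin{cor}[No tight computable bound]
\label{cor:main}
In either case of Theorem~\ref{thm:main}, let $\Phi$ be a computable bound for $F$, and let $T>0$ and $0<\eps<1/2$ be rational.
\begin{enumerate}
\item[(a)] Some pulse of duration $T$ has $\Phi<1$ and $1-F^*\le\eps(1-\Phi)$. Hence $\Phi$ is not tight at gate time $T$. If $\Lambda=0$, the same pulse has $1-\Phi\ge(1-\Fwc^*)/(1+\eps)$.
\item[(b)] Some pulse, of unrestricted duration, has $F^*\ge1-\eps$ and $\Phi\le\eps$.
\item[(c)] For every computable positive integer function $d(v)$, some pulse, of unrestricted duration, has $F\ge1-\eps$ on all admissible baths with $d_B\le d(v)$, and yet $F^*\le\eps$.
\end{enumerate}
\end{cor}

\subsection{Sketch of proof}

Fast control can attach a bath operator to any axis of a qubit. Because $[\sigma_x\otimes X,\sigma_y\otimes Y]=i\sigma_z\otimes\{X,Y\}$, pulse sequences then generate anticommutators of bath operators, and echoes generate commutators with $H_B$. We show that any polynomial $X$ built by these operations can be made the leading term $\eta\,\sigma_z\otimes X$ of the error generator, up to a unitary on the bath alone. Next we build, from a nonlocal game, such a polynomial in just two bath operators. Its normalized trace never exceeds the entangled value of the game, and it equals $I$ on a suitable bath if the game has a perfect synchronous strategy. The ${\rm MIP}^*={\rm RE}$ theorem and parallel repetition complete the argument. The full proof is in Appendices~\ref{app:syn} and \ref{app:main}.

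\section{Interpretations}
\label{sec:interp}

\subsection{Tightening the Frobenius-norm bound}

For a dynamical bath, Theorem~\ref{thm:avg} solves the open problem of Ref.~\cite{KLR} up to a constant factor, pulse by pulse. For a static bath with two Pauli couplings, Corollary~\ref{cor:main}(a) shows that no such solution exists. It also explains why KLR's replacement of $\Favg$ by $\Fwc$ is hard to avoid there. Every computable bound is, on some pulse, essentially no better than the optimal worst-case bound, although it exceeds the true average infidelity by an arbitrarily large factor.

It may seem odd that allowing bath dynamics makes $\Favg$ easier to bound. The reason is the positive term $J_3$. A pulse that probes the bath also perturbs its free evolution, and $\Favg$ counts this as an error. Together with the first-order term, this error controls all terms of order three and higher, which is where a game would be encoded. The effect is absent for a static bath, and $\Fnuc$ disregards it.

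\subsection{Thermal baths}

Suppose the bath starts in the Gibbs state $\rho_\beta\propto e^{-\beta H_B}$, uncorrelated with the system, with $0\le\beta<\infty$ fixed. The entanglement fidelity of the resulting channel with the target is $F_\beta=\Tr(\rho_\beta\Gamma^\dagger\Gamma)$. The usual average gate infidelity is $d_S(1-F_\beta)/(d_S+1)$~\cite{Nielsen}. Since $I-|\Gamma|\le I-\Gamma^\dagger\Gamma\le2(I-|\Gamma|)$ and $e^{-2\beta\Lambda}I\le d_B\rho_\beta\le e^{2\beta\Lambda}I$,
\begin{equation}
e^{-2\beta\Lambda}(1-\Fnuc)\le1-F_\beta\le2e^{2\beta\Lambda}(1-\Fnuc).
\end{equation}
A tight computable bound for $F_\beta$ would therefore give one for $\Fnuc$. In case (i) of Theorem~\ref{thm:main}, \emph{the average gate infidelity has no tight computable bound at any nonzero temperature}.

\subsection{Bath dimension}

KLR observe that the larger of their sampled baths are less harmful. Corollary~\ref{cor:main}(c) shows that, in the cases it covers, this is not a general rule. A pulse can be nearly perfect on every bath up to any computably prescribed size and fail on a larger one. For $\Fwc$, in contrast, Theorem~\ref{thm:wc} gives a size beyond which no such surprise occurs.

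\section{Single-Qubit Example}
\label{sec:ex}

KLR study the Hadamard gate under
\begin{equation}
H(t)=[v_x(t)\sigma_x+v_y(t)\sigma_y]\otimes I+I\otimes H_B+\sigma_z\otimes B ,
\end{equation}
with norms up to $T\Omega=0.3$ and $T\Lambda=2$. All three behaviors occur in this model.

For $\Fwc$ we have $\zeta=4.3$. Taking $n=10$ gives $d_n=4094$ and $2e_n<2\times10^{-7}$. Baths of dimension below $2^{12}$ thus determine $\Fwc^*$ to this accuracy, for every pulse.

For $\Favg$, write $\Sigma_1(t)=\mathbf r(t)\cdot\boldsymbol\sigma$. The zero-frequency parts of $J_1$ and $J_2$ express the closure and area conditions of the space-curve method~\cite{Zeng}, and the first of these is $T$ times the KLR robustness objective. Theorem~\ref{thm:avg} says that these two conditions, extended over the bath bandwidth, and the moment $J_3=\int|\mathbf r|^2dt$ determine $1-\Favg^*$ up to a constant factor.

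For $\Fnuc$, and for the thermal gate infidelity, no computable bound is tight. The baths responsible are close relatives of the noncommuting baths that KLR sample. They have $H_B=\sum_kh_k\sigma_x^k$ and $B=\sum_kg_k\sigma_z^k$, where each coefficient $g_k$ is now a multiple of a projection on an additional static register.

\section{Concluding Remarks and Outlook}
\label{sec:concl}

For norm-bounded baths of unknown dimension, the KLR bound can be improved all the way to the optimum for the worst-case fidelity. For the average fidelity with a dynamical bath, it can be improved to within a constant factor. In the other cases of Table~\ref{tab} with noncommuting bath operators, every computable improvement remains arbitrarily loose on some pulses.

Three questions remain open.
\begin{itemize}
\item \emph{Bounded controls.} At a fixed gate time, how does the cost of a tight bound grow with a limit on the amplitude?
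\item \emph{Exact values.} For fixed $\Lambda>0$, is $\Favg^*$ itself computable? How small can $c_2/c_1$ be made?
\item \emph{Structured baths.} Which physical assumptions restore tight bounds? Extra structure does not always help: Appendix~\ref{app:ind} shows that giving two qubits independent static baths makes even $\Fwc^*$ uncomputable.
\end{itemize}

\appendix

\section{Fidelity and Distance}

\begin{lem}
\label{lem:dist}
With the infimum and supremum taken over admissible baths, $\Favg^*=\inf|\tr\Ui|\le\Fnuc^*$, and
\[
\tfrac18\sup\fn{\Ui-I}^2\le1-\Favg^*\le\tfrac12\sup\fn{\Ui-I}^2 .
\]
\end{lem}

\begin{proof}
Let $z=\tr\Ui$ and $d=d_Sd_B$. The Haar mean of $\bra\psi\Ui\ket\psi$ is $z$, and the mean of its squared modulus is $(d|z|^2+1)/(d+1)$. Hence $|z|\le\Favg\le(|z|^2+1/d)^{1/2}$. Tensoring all bath operators with an identity preserves $z$ and makes $d$ arbitrarily large, so $\Favg^*=\inf|z|$. Taking $V$ to be a phase in Eq.~\eqref{eq:nuc} gives $|z|\le\Fnuc$.

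The upper bound follows from $1-|z|\le1-{\rm Re}\,z=\frac12\fn{\Ui-I}^2$. For the lower bound, take the direct sum of the bath with an uncoupled bath of the same dimension. This replaces $z$ by $(1+z)/2$, and
\[
|1+z|/2\le\sqrt{(1+{\rm Re}\,z)/2}\le1-(1-{\rm Re}\,z)/4 .\qedhere
\]
\end{proof}

The first column of Table~\ref{tab} follows. If $m=1$ and $\Lambda=0$, diagonalizing $B_1$ splits the bath into one-dimensional baths $B_1=b$. Let $z(b)$ be the corresponding value of $\tr\Ui$. Then $\Fnuc^*=\min_{|b|\le\Omega}|z(b)|$, and $\Favg^*$ is the distance from $0$ to the convex hull of $z([-\Omega,\Omega])$. Both are computable, because $z$ is computable and $T$-Lipschitz.

\section{Proof of the Optimal Worst-Case Bound}

Write $B_0=H_B$, $\Omega_0=\Lambda$, and $\Omega_\alpha=\Omega$ for $\alpha\ge1$. We have
\begin{equation}
\label{eq:tog}
\Ui=(I\otimes e^{iH_BT})\,U_{\rm tog},
\end{equation}
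where $U_{\rm tog}$ is generated by $I\otimes H_B+\sum_{\alpha\ge1}\Si_\alpha(t)\otimes B_\alpha$. Multiply all of $B_0,\dots,B_m$ by a real parameter $s$. By Duhamel's formula, the $k$th derivative of $U_{\rm tog}$ in $s$ has norm at most $[T(m\Omega+\Lambda)]^k$. By the Leibniz rule, that of $\Ui$ has norm at most $\zeta^k$. Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
\Big\|\Ui-\sum_{|w|\le2n+1}C_w\otimes w\Big\|\le e_n .
\end{equation}
Here $w$ runs over words in $B_0,\dots,B_m$, and the system matrices $C_w$ are computable from the pulse.

Consider variables $y_{ij}(w)$ with $1\le i,j\le d_S$ and $|w|\le2n+1$. Form the matrices $G=[y_{ij}(u^\dagger u')]$ and $G_\alpha=[y_{ij}(u^\dagger B_\alpha u')]$, with rows $(i,u)$ and columns $(j,u')$, where $|u|,|u'|\le n$. Their size is $d_n$. Let $F_n$ be the value of the program
\begin{equation}
\begin{aligned}
&\text{minimize}&&\Big|\sum_{w,i,j}(C_w)_{ij}\,y_{ij}(w)\Big|\\
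&\text{subject to}&&\sum_iy_{ii}(1)=1,\quad G\ge0,\quad -\Omega_\alpha G\le G_\alpha\le\Omega_\alpha G\quad(0\le\alpha\le m).
\end{aligned}
\end{equation}
An admissible bath and a state $\sum_i\ket i\ket{\psi_i}$ give the feasible point $y_{ij}(w)=\bra{\psi_i}w\ket{\psi_j}$.

The converse is the truncated GNS construction~\cite{PNA,HKM}. Given a feasible point, write $G$ as the Gram matrix of vectors $\xi_{i,u}$, which span a space of dimension at most $d_n$. The constraints imply $\ker G\subseteq\ker G_\alpha$. So $G_\alpha$ lists the matrix elements of a Hermitian operator $\hat B_\alpha$ on this space, and $\|\hat B_\alpha\|\le\Omega_\alpha$. For $|u|<n$ we have $\hat B_\alpha\xi_{j,u}=\xi_{j,B_\alpha u}$, since both sides have the same inner product with every spanning vector. Hence $\xi_{j,u}=u(\hat B)\xi_{j,1}$. Every nonempty word of length at most $2n+1$ has the form $u^\dagger B_\alpha u'$, so $y_{ij}(w)=\bra{\xi_{i,1}}w(\hat B)\ket{\xi_{j,1}}$ for all such words.

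Thus every feasible point comes from an admissible bath with $d_B\le d_n$. Equation~\eqref{eq:taylor} gives $|F_n-\Fwc^*|\le e_n$, and a minimizer gives a bath with $\Fwc\le F_n+e_n$. The feasible set is explicitly bounded and is defined by rational polynomial inequalities, so $F_n$ is computable. Since $e_n\to0$, this proves Theorem~\ref{thm:wc}.

\section{Proof of the Tight Average-Fidelity Bound}

Rescale time so that $T=1$. We write $\lesssim$ for an inequality up to a factor depending only on $d_S,m,\Omega,\Lambda$. Since $\Lambda>0$, $J$ is comparable to $J_1+J_2+J_3$. By Lemma~\ref{lem:dist}, it suffices to show that $\sup\fn{\Ui-I}$ is comparable to $J$. Write the Dyson series as
\[
\Ui=I+\sum_{k\ge1}(-i)^kD_k,\qquad D_k=\int_{1>t_1>\dots>t_k>0}\Hi(t_1)\cdots\Hi(t_k).
\]

\subsection{Upper bound}

Let $K(t)=\int_0^t\Hi$ and $R=\sum_\alpha\Sigma_\alpha\otimes d\Bi_\alpha/dt$. Integration by parts gives
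\begin{equation}
\label{eq:K}
K(t)=\sum_\alpha\Sigma_\alpha(t)\otimes\Bi_\alpha(t)-\int_0^tR(s)\,ds .
\end{equation}
Since $\|d\Bi_\alpha/dt\|\le2\Lambda\Omega$, both $\int_0^1\|R\|^2$ and $\int_0^1\|K\|^2$ are $\lesssim J_3$. Substituting Eq.~\eqref{eq:K} into $D_2=\int_0^1\Hi K$ yields
\[
D_2=\bar D_2-\int_0^1[D_1-K(s)]R(s)\,ds,\qquad
\bar D_2=\sum_{\alpha,\beta}\int_0^1\Si_\alpha\Sigma_\beta\otimes e^{iH_Bt}B_\alpha B_\beta e^{-iH_Bt}\,dt .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:D2}
\fn{D_2-\bar D_2}\lesssim\fn{D_1}+J_3 .
\end{equation}

For $k\ge3$, integrate over $t_1$ and $t_k$ to get
\[
D_k=\int_{1>t_2>\dots>t_{k-1}>0}[D_1-K(t_2)]\,\Hi(t_2)\cdots\Hi(t_{k-1})\,K(t_{k-1}).
\]
Use $\|\Hi\|,\|K\|\le m\Omega$, and bound $\|K(t_2)\|\|K(t_{k-1})\|$ by half the sum of the squares. This gives
\begin{equation}
\label{eq:Dk}
\fn{D_k}\le\frac{(m\Omega)^{k-1}}{(k-2)!}\fn{D_1}+\frac{(m\Omega)^{k-2}}{(k-3)!}\int_0^1\|K\|^2dt .
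\end{equation}

In an eigenbasis of $H_B$, with energies $E_p$, the $(p,q)$ block of $\int A(t)\otimes e^{iH_Bt}Ye^{-iH_Bt}dt$ is $Y_{pq}\int e^{i(E_p-E_q)t}A(t)\,dt$. The normalized Frobenius norm of this operator is therefore at most $\fn Y\max_{|\omega|\le2\Lambda}\|\int e^{i\omega t}A\,dt\|$. Hence $\fn{D_1}\lesssim J_1$ and $\fn{\bar D_2}\lesssim J_2$. With Eqs.~\eqref{eq:D2} and \eqref{eq:Dk}, we obtain a constant $C_0$ such that every admissible bath satisfies
\begin{equation}
\label{eq:sum}
\fn{\Ui-I}\le\sum_{k\ge1}\fn{D_k}\le C_0J .
\end{equation}

\subsection{Lower bound}

Let $A_3$ be the maximum of $\fn{D_1}+\fn{D_2}$ over admissible baths with $d_B=3$. In this dimension, the norm of any block is $\lesssim$ the normalized Frobenius norm of the whole matrix. We show that $J\lesssim A_3$, using $H_B={\rm diag}(\omega/2,0,-\omega/2)$ with $|\omega|\le2\Lambda$.

\emph{The term $J_1$.} Take $B_\alpha=\Omega(\ket1\bra3+\ket3\bra1)$ and set the other couplings to zero. The $(1,3)$ block of $D_1$ is $\Omega\int e^{i\omega t}\Si_\alpha dt$. Hence $J_1\lesssim A_3$, and in particular $\|\Sigma_\alpha(1)\|\lesssim A_3$.

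\emph{The term $J_3$.} Use the same bath with $\omega=\min(2\Lambda,1)$, and drop the index $\alpha$. The normalized trace of the $(1,1)$ block of $D_2$ has imaginary part $\Omega^2\iota$, where
\[
\iota=\int_0^1\tr[\Si(t)L(t)]\,dt,\qquad
L(t)=\int_0^t\sin\omega(t-s)\,\Si(s)\,ds=\omega\int_0^t\cos\omega(t-s)\,\Sigma(s)\,ds .
\]
So $|\iota|\lesssim A_3$. Another integration by parts gives
\[
\iota=\tr[\Sigma(1)L(1)]-\omega\int_0^1\fn\Sigma^2dt+\omega^2\iint_{t>s}\sin\omega(t-s)\tr[\Sigma(t)\Sigma(s)]\,ds\,dt .
\]
The first term has modulus at most $\|\Sigma(1)\|$. The last has modulus at most $\frac{\omega^2}2(\int\fn\Sigma)^2\le\frac\omega2\int\fn\Sigma^2$. Therefore $\frac\omega2\int\fn\Sigma^2\le|\iota|+\|\Sigma(1)\|$, and $J_3\lesssim A_3$.

\emph{The term $J_2$.} For given $\alpha,\beta$, possibly equal, take
\[
B_\nu=\tfrac\Omega2\big[\delta_{\nu\alpha}(\ket1\bra2+\ket2\bra1)+\delta_{\nu\beta}(\ket2\bra3+\ket3\bra2)\big].
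\]
The $(1,3)$ block of $\bar D_2$ is $\frac{\Omega^2}4\int e^{i\omega t}\Si_\alpha\Sigma_\beta\,dt$. Equation~\eqref{eq:D2} then gives $J_2\lesssim A_3+J_3\lesssim A_3$.

We have found a bath with $\fn{D_1}+\fn{D_2}\ge c_0J$, for a constant $0<c_0\le C_0$. Multiply its couplings by $\pm s$, where $s=c_0/(4C_0)$. For one of the two signs,
\[
\fn{\mp isD_1-s^2D_2}\ge\max(s\fn{D_1},s^2\fn{D_2})\ge s^2c_0J/2 .
\]
By Eq.~\eqref{eq:sum}, the higher terms contribute at most $s^3C_0J=s^2c_0J/4$. So $\fn{\Ui-I}\ge s^2c_0J/4$ on an admissible bath. This proves Theorem~\ref{thm:avg}.

\section{Pulse Synthesis}
\label{app:syn}

Fix a Pauli model. In this appendix, $\sigma_x,\sigma_y,\sigma_z$ act on the first system qubit. A \emph{schedule} is a finite list of segments of rational duration. On each segment the Hamiltonian is either $I\otimes H_B$ (an idle segment) or $I\otimes H_B\pm\sigma_a\otimes B_\alpha$, for one axis $a$ and one index $\alpha$.

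\subsection{From schedules to pulses}

The first lemma is standard decoupling~\cite{VKL}.

\begin{lem}
\label{lem:pulse}
Given a schedule with propagator $U$ and a rational $\delta>0$, one can compute a pulse of the same duration such that $\|U_{\rm tog}-U\|\le\delta$ on every admissible bath.
\end{lem}

\begin{proof}
For a segment with coupling $\pm\sigma_a\otimes B_\alpha$, choose a Clifford gate $g$ with $g^\dagger S_\alpha g=\pm\sigma_a$. Let $\mathcal P$ be the set of Pauli strings that commute with $S_\alpha$. Each $S_\beta$ with $\beta\ne\alpha$ anticommutes with exactly half of $\mathcal P$. Averaged over the frames $U_S=Pg$ with $P\in\mathcal P$, the generator of $U_{\rm tog}$ is therefore the Hamiltonian of the segment. For an idle segment, use $g=I$ and all Pauli strings.

Divide a segment of length $t$ into $n$ rounds, and in each round hold every frame for an equal time. Comparing second-order Taylor remainders in each round bounds the error of the segment by $t^2(\Lambda+m\Omega)^2/n$. Choose $n$ so that these errors sum to at most $\delta/2$.

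Every change of frame, including the first from $I$ and a last one to $W_S$, is a Clifford gate. Up to a phase, it is a product of rotations $e^{-i\pi H_{Sj}/4}$. Perform each rotation with amplitude $\pi/(4t_0)$ for a small rational time $t_0$, taken from an adjacent holding interval. If the rotations take total time $t'$, the generator of $U_{\rm tog}$ changes only on a set of measure $t'$. The propagator then changes by at most $2m\Omega t'$, which is below $\delta/2$ for small $t_0$.
\end{proof}

\subsection{From polynomials to schedules}

Let $\mathcal J$ be the smallest set of polynomials in the bath operators that contains $B_1,\dots,B_m$ and is closed under rational linear combinations, the anticommutator $\{X,Y\}$, and, if $\Lambda>0$, the map $X\mapsto i[H_B,X]$. Its elements are Hermitian. We specify an element by the operations that build it.

\begin{lem}
\label{lem:syn}
Given $X\in\mathcal J$ and rational $T,\delta>0$, one can compute a schedule of duration $T$ and a rational $0<\eta\le\delta$ with the following property. On every admissible bath there is a bath unitary $V$ such that the propagator satisfies
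\[
\big\|U-(I\otimes V)\,e^{-i\eta\sigma_z\otimes X}\big\|\le\delta\eta .
\]
If $\Lambda=0$, one can take $V=I$.
\end{lem}

\begin{proof}
A \emph{family} is a schedule whose durations have the form $c\tau^j$, with $c>0$ rational and $j\ge1$ an integer. All $O(\cdot)$ estimates below are in operator norm, for $0<\tau\le1$, and are uniform over admissible baths. Each implied constant is obtained from earlier ones and from $\Omega,\Lambda$ by explicit arithmetic, so it is computable. Write the propagator of a family as
\[
U=I\otimes U_0+\sigma_z\otimes U_z+U_\perp,\qquad U_\perp=\sigma_x\otimes U_x+\sigma_y\otimes U_y .
\]
Always $U=I+O(\tau)$. Families can be concatenated, and conjugating a family by a one-qubit Clifford gate gives another family. Say that a family \emph{generates $X$ at order $k\ge1$} if
\begin{equation}
\label{eq:gen}
U_z=-i\tau^kX+O(\tau^{k+1}),\qquad U_\perp=O(\tau^{k+1}).
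\end{equation}
One segment of length $\tau$ generates $B_\alpha$ at order one. We show that the operations defining $\mathcal J$ preserve the property of being generated.

\emph{Step 1: linear combinations.} The substitution $\tau\to\tau^j$ multiplies the order by $j$, so any two families can be brought to a common order $k$. Their concatenation then generates the sum. Conjugation by $\sigma_x$ changes $X$ to $-X$, and $\tau\to\tau/n$ changes $X$ to $X/n^k$. Together these give all rational linear combinations.

\emph{Step 2: removing transverse terms.} The \emph{echo} of a family has propagator $U'=(\sigma_zU\sigma_z)U$. With $U_\parallel=U-U_\perp$, we have $U'=U_\parallel^2-U_\perp^2+[U_\parallel,U_\perp]$, and so
\begin{equation}
\label{eq:echo}
U'_z=\{U_0,U_z\}-i[U_x,U_y],\qquad U'_\perp=[U_\parallel-I,U_\perp].
\end{equation}
Suppose $U_z=-i\tau^kX+O(\tau^{k+1})$ and $U_\perp=O(\tau^l)$ with $2l>k$. By Eq.~\eqref{eq:echo}, the echo has the same form, with $2X$ in place of $X$ and $l+1$ in place of $l$. Repeated echoes thus generate a positive multiple of $X$ at order $k$, with $l$ as large as we wish. By Step~1, such multiples do not matter.

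\emph{Step 3: anticommutators.} Take families that generate $X$ and $Y$, up to positive multiples, at a common order $k$ and with transverse parts $O(\tau^{2k+1})$. Rotate their $z$ axes to $x$ and $y$, respectively, and multiply the propagators in this order. The product has
\[
U_x=-i\tau^kX+O(\tau^{k+1}),\qquad U_y=-i\tau^kY+O(\tau^{k+1}),\qquad U_z=-i\tau^{2k}XY+O(\tau^{2k+1}).
\]
By Eq.~\eqref{eq:echo}, its echo has $U'_\perp=O(\tau^{k+1})$ and
\[
U'_z=-i\tau^{2k}(2XY-[X,Y])+O(\tau^{2k+1})=-i\tau^{2k}\{X,Y\}+O(\tau^{2k+1}).
\]
Since $2(k+1)>2k$, Step~2 applies.

\emph{Step 4: commutators with $H_B$.} Take a family that generates $X$ at order $k$. Substitute $\tau\to\tau^2$, and then append an idle segment of length $\tau$. The result has
\[
U_0=I-i\tau H_B+O(\tau^2),\qquad U_z=-i\tau^{2k}X+O(\tau^{2k+1}),\qquad U_\perp=O(\tau^{2k+2}).
\]
The product $U(\sigma_xU\sigma_x)$ has transverse part $O(\tau^{2k+2})$. Its $z$ component is
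\[
[U_z,U_0-I]+O(\tau^{2k+2})=-i\tau^{2k+1}\,i[H_B,X]+O(\tau^{2k+2}).
\]
So it generates $i[H_B,X]$ at order $2k+1$.

\emph{Step 5: the bath unitary.} We now have Eq.~\eqref{eq:gen} for any $X\in\mathcal J$. Unitarity gives $U_0^\dagger U_0=I-\sum_{a=x,y,z}U_a^\dagger U_a=I+O(\tau^{2k})$. A polar decomposition $U_0=V|U_0|$, with $V$ unitary, therefore has $V=U_0+O(\tau^{2k})=I+O(\tau)$. It follows that
\[
U=(I\otimes V)\,e^{-i\tau^k\sigma_z\otimes X}+O(\tau^{k+1}).
\]
Choose a sufficiently small rational $\tau$ and set $\eta=\tau^k$. Append an idle segment to reach duration $T$, which changes only $V$.

\emph{Step 6: static baths.} If $\Lambda=0$, we prove instead the stronger statement $U=I-i\tau^k\sigma_z\otimes X+O(\tau^{k+1})$, which allows $V=I$. It holds for $B_\alpha$ and is preserved by Step~1. Every schedule now has an exact inverse, obtained by reversing the order of the segments and their signs. Let $A$ and $A'$ be the propagators for $X$ and $Y$ at a common order $k$, rotated to the $x$ and $y$ axes. Then
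\[
AA'A^{-1}A'^{-1}=I+[A-I,A'-I]A^{-1}A'^{-1}=I-i\tau^{2k}\sigma_z\otimes\{X,Y\}+O(\tau^{2k+1}).\qedhere
\]
\end{proof}

\section{Proof of Undecidability}
\label{app:main}

\subsection{Results used on nonlocal games}

A game $\mathcal G$ has finite sets of questions and answers, a rational distribution $\mu(p,q)$ on pairs of questions, and a predicate $\chi(a,b|p,q)\in\{0,1\}$. Its entangled value $\val(\mathcal G)$ is the supremum of
\[
\sum_{p,q,a,b}\mu(p,q)\chi(a,b|p,q)\bra\psi A^p_a\otimes\hat A^q_b\ket\psi
\]
over finite-dimensional states and POVMs $\{A^p_a\}_a$, $\{\hat A^q_b\}_b$. The value is unchanged if the positive operators of each measurement sum to at most $I$, since completing a measurement cannot lower the sum.

Call $\mathcal G$ \emph{perfect} if there are projective measurements $\{P^p_a\}_a$, on one finite-dimensional space, such that $P^p_aP^q_b=0$ whenever $\mu(p,q)>0$ and $\chi(a,b|p,q)=0$. A perfect synchronous quantum strategy has this property after restriction to the cyclic subspace of its tracial state, where the trace is faithful.

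\begin{fact}[Ji, Natarajan, Vidick, Wright and Yuen]
There is an algorithm that maps a Turing machine to a game that is perfect if the machine halts, and has $\val\le1/2$ otherwise.
\end{fact}

This is the theorem of Ref.~\cite{JNVWY}. For a statement in terms of synchronous strategies, see also Theorem~3.2 of Ref.~\cite{MS}.

\begin{fact}[Yuen]
There is a universal constant $c$ with the following property. If $\val(\mathcal G)\le1/2$ and the answers have $s$ bits, then the $n$-fold parallel repetition satisfies $\val(\mathcal G^n)\le c\,s\,n^{-1/4}\log n$ for $n\ge2$.
\end{fact}

This is a case of Theorem~1 of Ref.~\cite{Yuen}. Tensor products of the measurements show that repetitions of a perfect game are perfect. So the constant $1/2$ in Fact~1 can be replaced by any given positive rational number.

\subsection{From games to polynomials}

\begin{lem}
\label{lem:game}
Suppose $\Lambda>0$ or $m\ge2$. Given a game $\mathcal G$, one can compute $X\in\mathcal J$ such that $0\le X\le I$ and $\tr X\le\val(\mathcal G)$ on every admissible bath. If $\mathcal G$ is perfect, then $X=I$ on some admissible bath.
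\end{lem}

\begin{proof}
If $Y,Z\in\mathcal J$, then $\mathcal J$ contains the positive powers of $Y$ and the product $ZYZ=\frac12(\{Z,\{Z,Y\}\}-\{Z^2,Y\})$. It therefore also contains $(I-Z)Y(I-Z)$ and $[Z,[Z,Y]]$. Let $(Q,\lambda)=(H_B,\Lambda)$ if $\Lambda>0$, and $(Q,\lambda)=(B_2,\Omega)$ otherwise. In both cases, $\mathcal J$ is closed under $\mathcal L(Y)=[Q,[Q,Y]]$.

\emph{Construction.} Number the question-answer pairs $(p,a)$ by $k=1,\dots,N$, and let $h_k=\lambda k/N^2$. Choose rational polynomials $\ell_k$ with $\ell_k(4h_j^2)=\delta_{kj}$, and set
\[
Y_k=(N/\Omega)\,\ell_k(\mathcal L)(B_1)\in\mathcal J .
\]
From the coefficients, compute an integer $n\ge1$ with $\|Y_k\|^2\le n$ for all $k$ on all admissible baths. The polynomial
\[
f(u)=u\Big(1+\frac{1-u}n\Big)^n
\]
satisfies $f(0)=0$, $f(1)=1$, and $0\le f(u)\le ue^{1-u}\le1$ on $[0,n]$. So $Z^p_a=f(Y_k^2)$ belongs to $\mathcal J$, and $0\le Z^p_a\le I$. Order the answers as $1,2,\dots$, and define
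\begin{align}
E^p_a&=(I-Z^p_1)\cdots(I-Z^p_{a-1})\,Z^p_a\,(I-Z^p_{a-1})\cdots(I-Z^p_1),\label{eq:E}\\
X&=\sum_{p,q,a,b}\mu(p,q)\chi(a,b|p,q)\,E^p_aE^q_bE^p_a .\label{eq:X}
\end{align}
These are elements of $\mathcal J$, and they are positive on every admissible bath.

\emph{Arbitrary baths.} If $0\le Z\le I$ and $A\le I$, then $Z+(I-Z)A(I-Z)\le Z+(I-Z)^2\le I$. Induction from the last answer gives $\sum_aE^p_a\le I$. Hence also $\sum_a(E^p_a)^2\le I$, and $X\le I$. By cyclicity,
\[
\tr X=\sum_{p,q,a,b}\mu(p,q)\chi(a,b|p,q)\tr[(E^p_a)^2E^q_b].
\]
This is the value obtained with a maximally entangled state, $A^p_a=(E^p_a)^2$, and $\hat A^q_b$ equal to the transpose of $E^q_b$. So $\tr X\le\val(\mathcal G)$.

\emph{A bath for a perfect game.} Let $P_k=P^p_a$ be the projections. Adjoin $N$ qubits to their space, and take
\begin{equation}
\label{eq:witness}
Q=\sum_kh_k\,I\otimes\sigma_x^k,\qquad B_1=\frac\Omega N\sum_kP_k\otimes\sigma_z^k ,
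\end{equation}
with all other bath operators zero. This bath is admissible, since $\sum_kh_k\le\lambda$. The $k$th term of $B_1$ is an eigenvector of $\mathcal L$ with eigenvalue $4h_k^2$. Hence $Y_k=P_k\otimes\sigma_z^k$, and $E^p_a=Z^p_a=P^p_a\otimes I$. The terms with $\mu>0$ and $\chi=0$ have $P^p_aP^q_b=0$, so we may replace $\chi$ by $1$ in Eq.~\eqref{eq:X}. Summing over $b$ and then $a$ gives $X=I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\delta=\eps/20$. Compute a game that is perfect if $\mathcal M$ halts and has $\val\le\delta^2$ otherwise. Take $X$ from Lemma~\ref{lem:game}, and the schedule and $\eta$ from Lemma~\ref{lem:syn}. Repeat the schedule $r\ge1$ times, where $\theta=r\eta\le\pi/2$. Convert the result to a pulse with error $\delta\theta$, using Lemma~\ref{lem:pulse}. By Eq.~\eqref{eq:tog}, every admissible bath satisfies
\begin{equation}
\label{eq:final}
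\Big\|\Ui-(I\otimes V_0)\big[(I\otimes V)e^{-i\eta\sigma_z\otimes X}\big]^r\Big\|\le2\delta\theta
\end{equation}
for bath unitaries $V_0$ and $V$. Both equal $I$ if $\Lambda=0$.

Suppose $\mathcal M$ does not halt. Then $\fn X^2\le\tr X\le\delta^2$, so $\fn{e^{-i\eta\sigma_z\otimes X}-I}\le\delta\eta$. Removing the $r$ exponentials one at a time gives $\fn{\Ui-I\otimes V_0V^r}\le3\delta\theta$. By the definition of $\Fnuc$ in case (i), and by Lemma~\ref{lem:dist} in case (ii),
\begin{equation}
\label{eq:no}
1-F^*\le\tfrac92\delta^2\theta^2 .
\end{equation}

Suppose $\mathcal M$ halts, and take the bath with $X=I$. Then $\Ui$ is within $2\delta\theta$ of $e^{-i\theta\sigma_z}\otimes V_0V^r$. For the latter unitary, $\Fnuc=\cos\theta$, so its normalized Frobenius distance from the bath unitaries is $2\sin(\theta/2)$. In both cases $F^*\le\Fnuc^*$. The triangle inequality and Eq.~\eqref{eq:nuc} give
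\begin{equation}
\label{eq:yes}
1-F^*\ge\tfrac12\big[2\sin(\theta/2)-2\delta\theta\big]^2,\qquad F^*\le\cos\theta+2\delta\theta .
\end{equation}

For (a), take $r=1$ and $\gamma=\frac12(1-3\delta)^2\eta^2$. Since $\eta\le\delta$, we have $2\sin(\eta/2)\ge(1-\delta)\eta$, so Eq.~\eqref{eq:yes} gives $1-F^*\ge\gamma$. The right side of Eq.~\eqref{eq:no} is $9\delta^2\gamma/(1-3\delta)^2\le\eps\gamma$. If $\Lambda=0$, Eq.~\eqref{eq:final} and $\|X\|\le1$ give $\|\Ui-I\|\le(1+2\delta)\eta$. Since $1-{\rm Re}\bra\psi\Ui\ket\psi=\frac12\|(\Ui-I)\psi\|^2$, this implies
\[
1-\Fwc^*\le\tfrac12(1+2\delta)^2\eta^2\le(1+\eps)\gamma .
\]

For (b), take $r=\lfloor\pi/(2\eta)\rfloor$, so that $\pi/2-\delta\le\theta\le\pi/2$. Equation~\eqref{eq:no} gives $1-F^*\le12\delta^2\le\eps$. Equation~\eqref{eq:yes} gives $F^*\le(1+\pi)\delta\le\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

We use the fact that the set of nonhalting machines is not recursively enumerable.

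For (a), let $v,\gamma$ be given by Theorem~\ref{thm:main}(a). The machines with $1-\Phi(v)<\gamma$ form a recursively enumerable set. It contains no halting machine, because $\Phi\le F^*$. It must therefore omit a nonhalting machine. For that machine, $1-\Phi(v)\ge\gamma$ and $1-F^*(v)\le\eps\gamma$. If $\Lambda=0$, also $1-\Fwc^*(v)\le(1+\eps)\gamma$.

For (b), apply the same argument to the machines with $\Phi(v')>\eps$.

For (c), use Theorem~\ref{thm:main}(b) with $\eps/2$. The minimum of $F$ over admissible baths with $d_B\le d(v')$ is computable by a grid search, since $F$ is computable and Lipschitz in the bath operators with a known constant. The machines for which this minimum exceeds $1-\eps$ form a recursively enumerable set. It contains every nonhalting machine, so it also contains a halting one. The pulse of that machine has the stated properties. \qed

\section{Extension to Independent Baths}
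\label{app:ind}

Consider the two-qubit Pauli model with $\Lambda=0$, in which $S_1,S_2$ are $\sigma_z,\sigma_x$ on the first qubit and $S_3,S_4$ are $\sigma_z,\sigma_x$ on the second. Call an admissible bath \emph{local} if it is a tensor product of two spaces, with $B_1,B_2$ acting on the first factor and $B_3,B_4$ on the second. As in Ref.~\cite{KLR}, the input state is arbitrary, so the two baths may be entangled.

\begin{thm}
In this model, statements (a) and (b) of Theorem~\ref{thm:main} hold with $F^*$ equal to the infimum of $\Fwc$ over local baths.
\end{thm}

\begin{proof}
Build $E^p_a$ from $B_1,B_2$ and $\hat E^q_b$ from $B_3,B_4$, as in Eq.~\eqref{eq:E}. In the proof of Theorem~\ref{thm:main}, replace Eq.~\eqref{eq:X} by
\[
X=\tfrac12\sum_{p,q,a,b}\mu(p,q)\chi(a,b|p,q)\{E^p_a,\hat E^q_b\}\in\mathcal J .
\]
On every admissible bath, $\|X\|$ is at most some computable constant; on a local bath, $X=\sum\mu\chi\,E^p_a\otimes\hat E^q_b$, so $0\le X\le\val(\mathcal G)I$. All infima below, including that of the last clause of (a), are over local baths. That clause follows from $\|X\|\le1$ as before.

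If $\mathcal M$ does not halt, Eq.~\eqref{eq:final} gives $\|\Ui-I\|\le3\delta\theta$, and Eq.~\eqref{eq:no} follows.

If $\mathcal M$ halts, use the bath \eqref{eq:witness} for the first factor, and the same bath with transposed projections for the second. Let $\xi$ be maximally entangled between the two projection registers, with the adjoined qubits in any pure state. Then $\bra\xi X\ket\xi=\sum\mu\chi\tr(P^p_aP^q_b)=1$, so $X\xi=\xi$. For $\psi=\ket+\ket0\ket\xi$, the vector $\Ui\psi$ is within $2\delta\theta$ of $e^{-i\theta\sigma_z}\psi$, whose overlap with $\psi$ is $\cos\theta$. Since $1-|\bra\psi\Ui\ket\psi|=\frac12\min_{|\phi|=1}\|\Ui\psi-\phi\psi\|^2$, Eq.~\eqref{eq:yes} follows. The choices of $r$ and $\gamma$ are unchanged.
\end{proof}

\end{document}
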